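# The missing factor in Rio's inequality under pointwise bounds on the oscillations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Z$ be a function of independent random variables whose coordinate oscillations have, at every point, sum at most $D$ and sum of squares at most $\sigma^2$. Put $N=D^2/\sigma^2$. We prove that, up to an absolute constant, Rio's bound $\exp(-N\ell^*(x))$ for $\mathbb P(Z-\mathbb E(Z)\ge Dx)$ can be multiplied by an explicit factor, of order $N^{-1/2}$ for fixed $x$. When $N$ is an integer, a binomial law with $N$ trials attains the new bound up to an absolute constant, for every $x$ in $]0,1[$. Under the bound on the sum of squares alone, we obtain the Gaussian tail inequality of Bentkus and Pinelis with constant 16.

**Keywords:** McDiarmid inequality; missing factor; binomial tail; relative entropy.
**AMS MSC:** 60E15.

## 1 Introduction

Let $X=(X_1,\dots,X_n)$ have independent components, where $X_i$ has law $\mu_i$ on a measurable space $E_i$. Let $f$ be a bounded measurable function on $E^n=E_1\times\dots\times E_n$, and let $Z=f(X)$. For $y$ in $E^n$, denote by $f_{i,y}$ the function on $E_i$ obtained by letting only the $i$th coordinate of $y$ vary. Put
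$$\delta_i(y)=\sup f_{i,y}-\inf f_{i,y}\quad\text{and}\quad \Delta_i=\sup_y\delta_i(y).$$
With $\sigma^2=\sum_i\Delta_i^2$, McDiarmid's extension [8] of Hoeffding's inequality [6] reads, for $x>0$,
$$\mathbb P(Z-\mathbb E(Z)\ge\sigma x)\le\exp(-2x^2).\tag{1.1}$$

This bound has been refined in two directions. Bentkus [2] and Pinelis [10] recovered a factor of order $1/x$: for a standard normal variable $\xi$,
$$\mathbb P(Z-\mathbb E(Z)\ge\sigma x)\le 5.70\,\mathbb P(\xi\ge2x),\tag{1.2}$$
the constant being that of [10]. Rio [11] improved the exponent. Let
$$\ell(t)=\log\frac{e^t-1}{t}+\frac{t}{e^t-1}-1\quad\text{and}\quad \ell^*(x)=\sup_{t>0}\,(tx-\ell(t)).\tag{1.3}$$
With $D=\sum_i\Delta_i$ and $N=D^2/\sigma^2$, his Theorem 3.1 states that, for $x$ in $]0,1[$,
$$\mathbb P(Z-\mathbb E(Z)\ge Dx)\le\exp(-N\ell^*(x)).\tag{1.4}$$

In (1.4) the dimension $n$ has disappeared, and $N$ plays the role of the number of variables. The oscillations enter through two sums only. One may therefore take the supremum over $y$ after summing, and assume merely that, for some positive $D$ and $\sigma$,
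$$\sum_{i=1}^n\delta_i(y)\le D\quad\text{and}\quad\sum_{i=1}^n\delta_i^2(y)\le\sigma^2\qquad\text{for every }y\in E^n.\tag{1.5}$$
The coordinates that matter may then change from point to point. We ask whether such a function is still as concentrated as a sum of $N=D^2/\sigma^2$ Bernoulli variables, up to a constant factor in the probability.

At the exponential scale the answer follows from known results. Inequality (1.1) holds under the second half of (1.5), by Theorem 6.5 in [3]. Eshima, Esposito and Paudice [5] recently proved a tensorization inequality for the log-Laplace transform which, combined with the lemmas of [11], gives (1.4) under (1.5). These are Chernoff bounds, and they miss the polynomial factor of a binomial tail. Such factors were obtained by Talagrand [12] for sums, and in [1], [2], [10] for martingales. Those results need a nonrandom parameter controlling each increment, and (1.5) provides none of the right size.

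We answer the question positively. For integer $N$ and any $x$ in $]0,1[$, condition (1.5) implies
$$\mathbb P(Z-\mathbb E(Z)\ge Dx)\le C\sup_{0<r<1}\mathbb P(B_{N,r}-Nr\ge Nx),\tag{1.6}$$
where $B_{N,r}$ is binomial with parameters $N$ and $r$, and $C$ is an absolute constant. Section 2 gives an explicit form of this bound, valid for all real $N>0$, and the pointwise version of (1.2). Section 3 contains the inequality behind both results, which strengthens that of [5] for bounded functions. The upper bounds are proved in Section 4 and the matching lower bound in Section 5.

Below, $c$ and $C$ are positive absolute constants that may change from line to line, and $a\asymp b$ means $ca\le b\le Ca$.

## 2 The case of bounded sums of oscillations

The missing factor is described by the function
$$w(x)=\frac{x^2}{1-x}\exp\Big(-\frac1{1-x}\Big),\qquad 0<x<1.$$

**Theorem 2.1.** *Assume (1.5) and let $N=D^2/\sigma^2$. For any $x$ in $]0,1[$,*
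$$\mathbb P(Z-\mathbb E(Z)\ge Dx)\le C\,\frac{\exp(-N\ell^*(x))}{\sqrt{1+Nw(x)}}.\tag{a}$$
*Conversely, for any positive integer $N$ and any $x$ in $]0,1[$, there is $r$ in $]0,1[$ such that*
$$\mathbb P(B_{N,r}-Nr\ge Nx)\ge c\,\frac{\exp(-N\ell^*(x))}{\sqrt{1+Nw(x)}}.\tag{b}$$
*In particular (1.6) holds when $N$ is an integer.*

**Remark 2.1.** A sum of $N$ Bernoulli variables satisfies (1.5) with $D=\sigma^2=N$. So for integer $N$ the theorem determines, up to absolute constants, the largest tail probability allowed by (1.5) over all dimensions, laws and functions. The optimal McDiarmid bound $P_{McD}(Nx,(1,\dots,1))$ of [9] and [11], with $N$ unit diameters, lies between the binomial tail and this largest probability. It therefore has the same order.

**Remark 2.2.** For integer $N$, the bound (1.4) has the right order exactly when $Nw(x)$ stays bounded. As $N\to\infty$, this happens in two zones:
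$$x=O(N^{-1/2})\qquad\text{and}\qquad (1-x)^{-1}\ge\log N+\log\log N-O(1).$$
For fixed $x$, (1.4) is too large by a factor of order $\sqrt N$.

When only the squares are controlled, the constants can be made explicit.

**Theorem 2.2.** *Assume that $\sum_i\delta_i^2(y)\le\sigma^2$ for every $y$. For any positive $x$,*
$$\mathbb P(Z-\mathbb E(Z)\ge\sigma x)\le\min(1,3/x)\exp(-2x^2)\le16\,\mathbb P(\xi\ge2x).$$

The constant is larger than in (1.2), but $\sum_i\sup_y\delta_i^2(y)$ is replaced by $\sup_y\sum_i\delta_i^2(y)$.

**Example 2.1.** Suppose that all $\delta_i(y)$ are at most 1, and that at most $N$ of them are nonzero at each point $y$. The latter holds if $f$ can be evaluated by reading $N$ adaptively chosen coordinates. Then (1.5) holds with $D=\sigma^2=N$, however many variables $f$ depends on.

**Example 2.2.** Let $E_i=[-1,1]$ and $f(y)=\langle My,y\rangle/4$, where $M$ is symmetric, with zero diagonal and operator norm at most 1. Then $\delta_i(y)=|(My)_i|$, so (1.5) holds with $D=\sigma^2=n$. For fixed $x$, Theorem 2.1 bounds $\mathbb P(Z-\mathbb E(Z)\ge nx)$ by $O(n^{-1/2}e^{-n\ell^*(x)})$. If $M$ is a normalized conference matrix, then $\Delta_i=\sqrt{n-1}$, and the bounds (1.1), (1.2) and (1.4) computed from the $\Delta_i$ do not tend to zero.

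## 3 The general case: conditional Laplace transforms

Write $K(\eta|\mu)=\int\log(d\eta/d\mu)\,d\eta$ for the relative entropy. For a probability measure $\mu$, a bounded measurable function $g$ and $\varepsilon\ge0$, define
$$\mathcal L_\varepsilon(g,\mu)=\sup_\eta\big(\eta(g)-\mu(g)-K(\eta|\mu)-\varepsilon K(\mu|\eta)\big).\tag{3.1}$$
The supremum is over the probability measures $\eta$ for which $\log(d\eta/d\mu)$ is bounded. By the Gibbs variational formula, $\mathcal L_0(g,\mu)=\log\mu(e^g)-\mu(g)$. For a bounded measurable function $F$ on $E^n$, set
$$\Psi^F_\varepsilon(y)=\sum_{i=1}^n\mathcal L_\varepsilon(F_{i,y},\mu_i).$$

**Theorem 3.1.** *Let $F$ be bounded and measurable, and let $\nu$ be the probability measure with density proportional to $e^F$ with respect to the law of $X$. For any $\varepsilon\ge0$,*
$$\log\mathbb E\exp\big(F(X)-\mathbb EF(X)\big)\le\sup_y\Psi^F_\varepsilon(y)+\varepsilon\int\Psi_0^F\,d\nu.$$

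**Remark 3.1.** The case $\varepsilon=0$ is contained in Proposition 3.4 of [5], whose proof also averages over the order in which the coordinates are revealed. The new ingredient is the reverse entropy in (3.1). By Lemma 4.2(b), $\mathcal L_\varepsilon\le(1-\varepsilon)\mathcal L_0+O(\varepsilon^2)$. Thus a fraction $\varepsilon$ of the supremum can be replaced by an average under $\nu$, at a second order cost. This average is reduced when $F$ is flat on a set to which $\nu$ gives appreciable mass.

As a consequence, when the oscillations are bounded, every Chernoff bound obtained from the case $\varepsilon=0$ has a version with a square root factor.

**Theorem 3.2.** *Let $t$, $b$ and $\Lambda$ be positive. Assume that $\delta_i(y)\le b$ and $\Psi_0^{tf}(y)\le\Lambda$ for all $i$ and $y$. For any positive $z$,*
$$\mathbb P(Z-\mathbb E(Z)\ge z)\le\sqrt{\frac{2}{e\Lambda}}\;\exp\Big(\Lambda-tz+\frac{3tb}2\Big).$$

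**Remark 3.2.** Suppose that $\delta_i(y)\le b$ and $\sum_i\operatorname{Var}_{\mu_i}(f_{i,y})\le v$ everywhere. Bennett's estimate allows $\Lambda=vb^{-2}(e^{tb}-1-tb)\ge vt^2/2$. For $0<z\le v/b$, take $tb=\log(1+bz/v)$, so that $t\ge(z/v)\log2$. Then
$$\mathbb P(Z-\mathbb E(Z)\ge z)\le\frac{5\sqrt v}{z}\exp\Big(\frac zb-\frac{v+bz}{b^2}\log\Big(1+\frac{bz}v\Big)\Big).$$
Exponential bounds under this variance condition go back to Maurer [7]. For sums, a factor of this order is in [12].

## 4 Proofs of the upper bounds of Sections 2 and 3

We use three facts from [11]. First, by its formula (4.5) and the computation that follows it,
$$\ell(t)=\max_{0\le r\le1}\big(\log(1+r(e^t-1))-rt\big),\quad\text{attained at}\quad r_t=\frac1t-\frac1{e^t-1}.\tag{4.1}$$
In particular $\ell$ is convex. Second, $\ell'$ is concave on $\mathbb R^+$ (Lemma 4.5 there). Third, by a result of Topsøe [13] quoted in Remark 2.3 there,
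$$\ell^*(x)\ge2x^2+\tfrac49x^4+\tfrac{32}{135}x^6+\tfrac{7072}{42525}x^8\quad\text{for }x\in[0,1[.\tag{4.2}$$

Formula (1.3) shows that $\ell$ is analytic on $\mathbb R$, with $\ell(t)=t^2/8+O(t^4)$ at 0. At infinity, $\ell(t)-(t-\log t-1)$ and its first two derivatives are $O(te^{-t})$. Hence $\ell'$ is an increasing bijection from $]0,\infty[$ onto $]0,1[$. Moreover
$$\omega(t):=\frac{t^2e^{-t}}{1+t}\asymp e^{-t}\ell(t)\asymp w(\ell'(t)),\tag{4.3}$$
because the ratios are continuous and positive, with positive finite limits at 0 and at infinity.

**Proof of Theorem 3.1.** Let $h=e^F/\mathbb Ee^{F(X)}$, and let $Y$ have law $\nu$ and be independent of $X$. For $R\subset\{1,\dots,n\}$, let $h_R$ be obtained from $h$ by integrating each coordinate $j\notin R$ against $\mu_j$. Let $W_R$ be the point which agrees with $Y$ on $R$ and with $X$ off $R$. Set
$$a(R)=\mathbb EF(W_R)-\mathbb E\log h_R(Y).$$
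Then $a(\emptyset)=\mathbb EF(X)$ and $a(\{1,\dots,n\})=\log\mathbb Ee^{F(X)}$.

Let the random set $R_s$ contain each index independently with probability $s$. By the Margulis–Russo formula, the derivative of the polynomial $\mathbb E\,a(R_s)$ is $\mathbb E\sum_i(a(R_s\cup\{i\})-a(R_s\setminus\{i\}))$. Integrating over $[0,1]$ gives
$$\log\mathbb Ee^{F(X)}-\mathbb EF(X)\le\max_R\sum_{i=1}^n\big(a(R\cup\{i\})-a(R\setminus\{i\})\big).\tag{4.4}$$

Fix $R$ and $i$, and put $R^+=R\cup\{i\}$ and $R^-=R\setminus\{i\}$. Condition on the coordinates of $W_R$ other than the $i$th. They determine the function $g_i=F_{i,W_R}$. The conditional law of $X_i$ is $\mu_i$. The conditional law $\eta_i$ of $Y_i$ has $\mu_i$-density
$$p_i(u)=(h_{R^+})_{i,Y}(u)\,/\,h_{R^-}(Y).$$
Since $F(W_{R^+})=g_i(Y_i)$ and $F(W_{R^-})=g_i(X_i)$,
$$a(R^+)-a(R^-)=\mathbb E\big(\eta_i(g_i)-\mu_i(g_i)-K(\eta_i|\mu_i)\big).$$
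All the $g_i$ are taken at the same point $W_R$. So, by (3.1), the sum in (4.4) is at most
$$\sup_y\Psi^F_\varepsilon(y)+\varepsilon\sum_{i=1}^n\mathbb E\,K(\mu_i|\eta_i).\tag{4.5}$$

Now let $\tilde p_i(u)=\exp(F_{i,Y}(u))/\mu_i(\exp F_{i,Y})$, the conditional density of $Y_i$ given all the other coordinates of $Y$. Integrating out the coordinates outside $R^+$ gives
$$p_i(u)=\mathbb E\big(\tilde p_i(u)\mid Y_j,\ j\in R^-\big).$$
By Jensen's inequality,
$$\mathbb E\,K(\mu_i|\eta_i)=\mathbb E\,\mu_i(-\log p_i)\le\mathbb E\,\mu_i(-\log\tilde p_i)=\mathbb E\,\mathcal L_0(F_{i,Y},\mu_i).$$
Inserting this in (4.5) completes the proof. □

We apply Theorem 3.1 to a truncation of $f$. In the classical problem the extremal functions can be taken constant on the deviation event; see [4] and [9]. Here we cut slightly below that level, so that the oscillations at points of the event decrease as well. For positive $t$, $z$ and $u$, let
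$$F=\min\big(t(f-\mathbb E(Z)),\,tz-u\big)\quad\text{and}\quad A=\{f\ge\mathbb E(Z)+z\}.\tag{4.6}$$
Writing $\operatorname{osc}=\sup-\inf$, we have
$$\operatorname{osc}F_{i,y}\le t\delta_i(y)\ \text{ for all }y,\qquad\operatorname{osc}F_{i,y}\le(t\delta_i(y)-u)_+\ \text{ for }y\in A.\tag{4.7}$$
The second bound holds because $t(f_{i,y}-\mathbb E(Z))\ge tz-t\delta_i(y)$ when $y\in A$.

**Lemma 4.1.** *Let $F$ and $A$ be given by (4.6). Let $\Lambda$, $G$, $B$ and $\varepsilon$ be positive numbers such that, everywhere on $E^n$,*
$$\Psi_0^F\le\Lambda-G\mathbf 1_A\quad\text{and}\quad\Psi^F_\varepsilon\le(1-\varepsilon)\Lambda+B.$$
*Then $\mathbb P(X\in A)\le(\varepsilon G)^{-1}e^{B+u-1}\exp(\Lambda-tz)$.*

**Proof of Lemma 4.1.** Since $\mathbb EF(X)\le0$, Theorem 3.1 gives $\log\mathbb Ee^{F(X)}\le\Lambda+B-\varepsilon G\nu(A)$. On $A$ we have $F=tz-u$, whence
$$e^{tz-u}\,\mathbb P(X\in A)=\nu(A)\,\mathbb Ee^{F(X)}\le e^{\Lambda+B}\,\nu(A)e^{-\varepsilon G\nu(A)}\le\frac{e^{\Lambda+B-1}}{\varepsilon G}.\qquad\square$$

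The next lemma collects the one-dimensional estimates. Put $\kappa(s)=e^s/(1+s)^3$.

**Lemma 4.2.** *Let $\operatorname{osc}g\le s$. Write $\mathcal L_\varepsilon=\mathcal L_\varepsilon(g,\mu)$ and $\chi=\mu(e^g)\mu(e^{-g})-1$. For any $\varepsilon\ge0$,*
$$\mathcal L_\varepsilon\le\mathcal L_0\le\ell(s)\quad\text{and}\quad\mathcal L_\varepsilon\le\frac{s^2}{8(1+\varepsilon)},\tag{a}$$
$$\mathcal L_\varepsilon\le(1-\varepsilon)\mathcal L_0+\varepsilon^2\chi/2,\tag{b}$$
$$\chi\le2e^s\mathcal L_0\quad\text{and}\quad\chi\le22\,s^2\kappa(s)\,(1+\ell(s)-\mathcal L_0).\tag{c}$$

**Proof of Lemma 4.2.** We may assume that $s>0$ and $0\le g\le s$. Put $a=\mu(g)+s/(e^s-1)$. By convexity of the exponential, $\mu(e^g)\le a(e^s-1)/s$. With (1.3), this gives
$$\ell(s)-\mathcal L_0\ge a-1-\log a\ge\max(0,\,a/2-1),\tag{4.8}$$
and the first part of (a) follows. Let $V=\sup_S|\eta(S)-\mu(S)|$. By Pinsker's inequality, applied to both entropies, the expression in (3.1) is at most $sV-2(1+\varepsilon)V^2$. Maximizing over $V$ gives the second part.

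For (b), let $\pi=e^g\mu/\mu(e^g)$, $m=d\mu/d\pi$ and $\rho=d\eta/d\pi$. Then $\mathcal L_0=K(\mu|\pi)$ and $\chi=\pi((m-1)^2)$. The expression in (3.1) equals
$$(1-\varepsilon)\mathcal L_0+\varepsilon\,\pi(m\log\rho)-K(\eta|\pi).\tag{4.9}$$
For $v>0$, define $\phi(v)=\operatorname{sign}(v-1)\sqrt{2(v\log v-v+1)}$. Integrating the inequalities $v^{-1}\log v\le\log v\le v-1$ from 1 shows that $\log v\le\phi(v)\le v-1$. In particular $\pi(\phi(\rho))\le0$. By the Cauchy–Schwarz inequality,
$$\pi(m\log\rho)\le\pi\big((m-1)\phi(\rho)\big)\le\sqrt{2\chi K(\eta|\pi)}.$$
Insert this in (4.9) and maximize over the value of $K(\eta|\pi)$ to get (b).

For (c), note that $e^{-s}\le m\le e^s$. Taylor's formula gives $m\log m-m+1\ge e^{-s}(m-1)^2/2$, and integration against $\pi$ yields the first bound. If $s\le1$, then
$$\chi\le(e^s-1)^2\le s^2e^{2s}\le8e\,s^2\kappa(s).$$
If $s\ge1$, then (4.8) gives
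$$\chi\le\mu(e^g)\le ae^s/s\le 2(e^s/s)(1+\ell(s)-\mathcal L_0),$$
and $2e^s/s\le16s^2\kappa(s)$. The second bound follows in both cases. □

**Proof of Theorem 3.2.** Truncation does not increase $\mathcal L_0$. Indeed, the Lipschitz function $a\mapsto\mathcal L_0(\min(g,a),\mu)$ has, almost everywhere, the derivative
$$\mu(g>a)\big(e^a/\mu(e^{\min(g,a)})-1\big)\ge0.$$
Take $u=tb$ in (4.6). Then $\Psi^F_0\le\Lambda$ everywhere, and $\Psi_0^F=0$ on $A$ by (4.7). Lemma 4.2(b) and the first bound in (c) give
$$\Psi^F_\varepsilon\le(1-\varepsilon+e^{tb}\varepsilon^2)\Lambda,$$
the factor in parentheses being positive. Apply Lemma 4.1 with $G=\Lambda$, $\varepsilon=(2e^{tb}\Lambda)^{-1/2}$ and $B=1/2$. □

**Proof of Theorem 2.2.** We first show that
$$\ell((s-1/2)_+)\le s^2/12\quad\text{for }s\ge0.\tag{4.10}$$
By convex duality, it suffices to check that $\ell^*(x)\ge3x^2-x/2$ on $[0,1[$. By (4.2), this holds if the convex function
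$$p(x)=\tfrac12-x+\tfrac49x^3+\tfrac{32}{135}x^5+0.166\,x^7$$
is positive on $[0,1]$. Now $p(2/3)>0.005$ and $-0.08<p'(2/3)<0$, so $p>0$ on $[0,2/3]$. On $[2/3,1]$ we have $p''>1.6$. Hence $p(2/3+h)\ge0.005-0.08h+0.8h^2>0$ for $0\le h\le 1/3$, which proves (4.10).

Take $z=\sigma x$, $t=4x/\sigma$, $u=1/2$ and $\Lambda=t^2\sigma^2/8=2x^2$. By (4.7), Lemma 4.2(a) and (4.10),
$$\Psi_0^F\le\Lambda-(\Lambda/3)\mathbf 1_A\quad\text{and}\quad\Psi_\varepsilon^F\le\frac{\Lambda}{1+\varepsilon}\le(1-\varepsilon)\Lambda+\varepsilon^2\Lambda.$$
Lemma 4.1 with $\varepsilon=1/(2x)$ and $B=1/2$ gives the bound $(3/x)e^{-2x^2}$. The bound $e^{-2x^2}$ follows from Markov's inequality and Theorem 3.1, applied to $tf$ with $\varepsilon=0$.

It remains to compare with the normal tail. For $x\ge3$, the standard estimate
$$\mathbb P(\xi\ge2x)\ge\frac{2x}{1+4x^2}\,\frac{e^{-2x^2}}{\sqrt{2\pi}}$$
shows that the ratio of our bound to $\mathbb P(\xi\ge2x)$ is at most $(37/6)\sqrt{2\pi}<16$. For $x\le3$ the ratio is $e^{-2x^2}/\mathbb P(\xi\ge2x)$, which increases with $x$ and so is also less than 16. □

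In Theorem 2.1 there is no separate bound on individual oscillations, and $\chi$ may grow exponentially with them. The next lemma shows that large oscillations use the two sums in (1.5) inefficiently. Let
$$\varphi(s)=\ell(s)/s=\int_0^1\ell'(sv)\,dv.$$
This function is increasing and concave, with $\varphi(0)=0$, $\varphi'(0)=1/8$ and $\varphi\le1$. Fix $t>0$, and set
$$T(s)=\varphi(t)+(s-t)\varphi'(t)\quad\text{and}\quad Q(s)=sT(s).$$

**Lemma 4.3.** *We have $\ell\le Q$ on $\mathbb R^+$. If nonnegative numbers $\delta_i$ satisfy $\sum_i\delta_i\le N$ and $\sum_i\delta_i^2\le N$, then*
$$\sum_iQ(t\delta_i)\le N\ell(t).\tag{a}$$
*There is an absolute constant $c_1$ in $]0,1/2]$ such that, for $1\le h\le1+t$ and $s\ge t+h$,*
$$\ell(s)\le\big(1-c_1h^2(1+t)^{-3}\big)\,Q(s).\tag{b}$$

**Proof of Lemma 4.3.** Concavity gives $\varphi\le T$, that is, $\ell\le Q$. Both coefficients of
$$Q(s)=(\varphi(t)-t\varphi'(t))\,s+\varphi'(t)\,s^2$$
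are nonnegative, and $Q(t)=\ell(t)$. This gives (a).

The function $\ell'''$ is nonpositive on $\mathbb R^+$, analytic and not identically zero. Hence $\varphi''(s)=\int_0^1v^2\ell'''(sv)\,dv<0$ for $s>0$. Since $-\varphi''(s)\sim2s^{-3}\log s$ at infinity, we get $-\varphi''(s)\ge c(1+s)^{-3}$ for all $s\ge1/2$. By Taylor's formula,
$$T(t+h)-\varphi(t+h)\ge\int_{h/2}^h(h-v)\,|\varphi''(t+v)|\,dv\ge c\,h^2(1+t)^{-3}.$$
Also $T(t+h)\le2\varphi(t)+\varphi'(0)\le3$. For $c_1$ small enough, the convex function $(1-c_1h^2(1+t)^{-3})T-\varphi$ is therefore nonnegative at $t+h$. It is negative at $t$, so it stays nonnegative beyond $t+h$. □

**Lemma 4.4.** *There is an absolute constant $c_2>0$ such that, if $0\le\varepsilon\le c_2(1+t)e^{-t}$ and $\operatorname{osc}g\le s$, then*
$$\mathcal L_\varepsilon(g,\mu)\le(1-\varepsilon)Q(s)+44\,\varepsilon^2s^2\kappa(t).$$

**Proof of Lemma 4.4.** Choose $c_2$ so small that, for every $t$, the hypothesis implies
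$$\varepsilon\le c_1(1+t)^{-3}\le1/2\quad\text{and}\quad11\varepsilon^2e^{t+1}\le1/2.$$
If $s\ge t+1$, then $\mathcal L_\varepsilon\le\ell(s)\le(1-\varepsilon)Q(s)$, by Lemma 4.2(a) and Lemma 4.3(b) with $h=1$.

If $s\le t+1$, put $\beta=11\varepsilon^2s^2\kappa(s)$. Since $s^2\kappa(s)\le e^s$, we have $\beta\le1/2\le1-\varepsilon$. By Lemma 4.2,
$$\mathcal L_\varepsilon\le(1-\varepsilon)\mathcal L_0+\beta(1+\ell(s)-\mathcal L_0)\le(1-\varepsilon)\ell(s)+\beta.$$
Finally $\kappa$ is convex, $\kappa\ge e^2/27>1/4$ and $\kappa(t+1)\le e\kappa(t)$. Hence $\kappa(s)\le\max(1,\kappa(t+1))\le4\kappa(t)$, and the lemma follows. □

**Proof of Theorem 2.1(a).** After multiplying $f$ by $D/\sigma^2$, we may assume that $D=\sigma^2=N$. Let $t$ solve $\ell'(t)=x$. Put $z=Nx$ and $\Lambda=N\ell(t)$, so that $\Lambda-tz=-N\ell^*(x)$.

By Lemmas 4.2(a) and 4.3(a), $\Psi_0^{tf}\le\Lambda$. Theorem 3.1 with $\varepsilon=0$ and Markov's inequality then give (1.4). In view of (4.3), this settles the case $N\omega(t)\le1$.

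Assume now that $N\omega(t)>1$, and take $u=1$ in (4.6). We claim that
$$\ell((s-1)_+)\le\Big(1-\frac{c_1}{1+t}\Big)Q(s)\quad\text{for all }s\ge0.\tag{4.11}$$
This is clear for $s\le1$. For $1\le s\le2t+1$, it follows from $\ell(s-1)\le(1-1/s)\ell(s)$ and $c_1\le1/2$. For $s\ge2t+1$, it follows from Lemma 4.3(b) with $h=1+t$. By (4.7), (4.11) and Lemma 4.3(a),
$$\Psi_0^F\le\Lambda-G\mathbf 1_A\quad\text{with}\quad G=c_1\Lambda/(1+t).$$

Next choose
$$\varepsilon=\frac{c_2}{\sqrt{Nt^2\kappa(t)}}=\frac{c_2(1+t)e^{-t}}{\sqrt{N\omega(t)}}.$$
Since $N\omega(t)>1$, Lemma 4.4 applies with $s=t\delta_i(y)$. Summing over $i$ gives
$$\Psi^F_\varepsilon\le(1-\varepsilon)\Lambda+44c_2^2.$$
Moreover, by (4.3),
$$\varepsilon G=\frac{c_1c_2\,Ne^{-t}\ell(t)}{\sqrt{N\omega(t)}}\asymp\sqrt{N\omega(t)}\asymp\sqrt{1+Nw(x)}.$$
Lemma 4.1 completes the proof. □

## 5 A lower bound involving binomial laws

We now prove Theorem 2.1(b). We start from the parameter that is optimal in (4.1) and move it slightly, so that the threshold becomes an integer. The point to check is that this costs only a constant factor, uniformly as $x$ tends to 1.

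Let $\operatorname{kl}(q,r)$ denote the relative entropy of the Bernoulli law with parameter $q$ with respect to the one with parameter $r$. Let $\ell'(t)=x$, $r=r_t$ and $q=re^t/(1+r(e^t-1))$. Differentiating (4.1) gives $q-r=x$, and then $\ell^*(x)=\operatorname{kl}(q,r)$. Since $1+r(e^t-1)=(e^t-1)/t$,
$$\frac qr=\frac t{1-e^{-t}}\ge t,\qquad r\asymp\frac1{1+t},\qquad 1-q=\frac{(1-r)t}{e^t-1}\asymp(1+t)e^{-t}.\tag{5.1}$$
We also have $r\le1/2\le q$. These two inequalities are equivalent to $\tanh(t/2)\le t/2$ and $\sinh t\ge t$.

**Lemma 5.1.** *Let $N$ be a positive integer, $k=\lceil Nq\rceil$, $q'=k/N$ and $r'=q'-x$. Then $r'$ lies in $]0,1[$ and*
$$N\operatorname{kl}(q',r')\le N\ell^*(x)+C.$$

**Proof of Lemma 5.1.** Put $\theta=q'-q=r'-r$. Then $0\le\theta\le\min(1/N,1-q)$ and $r\le r'\le1-x$. Using $q(1-r)/(r(1-q))=e^t$, we obtain
$$\operatorname{kl}(q',r')-\operatorname{kl}(q,r)=\operatorname{kl}(q',q)+(1-q')\log\frac{1-r}{1-r'}+\Big(\theta t-q'\log\Big(1+\frac\theta r\Big)\Big).$$
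The first term is at most $\log(q'/q)\le2\theta$. The second is at most $(1-q')\theta/(1-r')\le\theta$. By (5.1), the third is at most
$$\theta t-q\Big(\frac\theta r-\frac{\theta^2}{2r^2}\Big)\le\frac{\theta(1-q)}{2r^2}\le C\theta.$$
Since $N\theta\le1$, the lemma follows. □

**Proof of Theorem 2.1(b).** We use the parameter $r'$, for which the event in (b) is $\{B_{N,r'}\ge k\}$. The integer $k$ is both the mean and a mode of $B_{N,q'}$, whose variance is at most $N(1-q)$. Chebyshev's inequality therefore gives $\mathbb P(B_{N,q'}=k)\ge c(1+N(1-q))^{-1/2}$. By Lemma 5.1,
$$\mathbb P(B_{N,r'}=k)=e^{-N\operatorname{kl}(q',r')}\,\mathbb P(B_{N,q'}=k)\ge\frac{c\,\exp(-N\ell^*(x))}{\sqrt{1+N(1-q)}}.\tag{5.2}$$
This proves (b) if $N<16$. It also proves (b) if $x\ge1/8$, because then $1-q\asymp w(x)$ by (4.3) and (5.1).

Assume finally that $N\ge16$ and $x<1/8$. Then $r'$ and $q'$ lie in $[3/8,11/16]$. For integers $0\le j\le\sqrt N$ we have $j\le4(N-k)/5$, and so
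$$\frac{\mathbb P(B_{N,r'}=k+j)}{\mathbb P(B_{N,r'}=k)}=\Big(\frac{r'(1-q')}{q'(1-r')}\Big)^j\,\prod_{i=0}^{j-1}\frac{1-i/(N-k)}{1+(i+1)/k}\ge\exp\big(-C(jx+j^2/N)\big).$$
Summing over $0\le j\le\min(\sqrt N,1/x)$ and using (5.2), we get
$$\mathbb P(B_{N,r'}\ge k)\ge c\,\min\Big(1,\frac1{x\sqrt N}\Big)\exp(-N\ell^*(x)).$$
Since $w(x)\asymp x^2$ in this range, (b) follows. □
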